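# Sample Efficient Reinforcement Learning with Unknown Dynamics and Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

Alharbi, Roozbehani and Dahleh showed that a finite system $s_{h+1}=f(s_h,a_h)+w_h$ is easy to learn when $f$ is known and the disturbances are independent draws from fixed laws. We remove both assumptions at once. The disturbances are chosen by an adversary and never observed, and $f$ need not even be identifiable. The result is a Markov decision process with adversarial transitions, for which regret is in general exponential in the horizon $H$.

Suppose that the disturbances lie in $\{0,\dots,W\}$, and that the error of a known model $\hat f$ is at most $\zeta/2$ and is linear in $d$ unknown parameters. Over $K$ episodes, our algorithm has regret
$$H\sqrt{K\log|\Pi|/2}+\tilde{\mathcal O}\big(Hd(W+\zeta)^2\big)$$
against any finite policy class $\Pi$. The first term is the full-information bound, and the second is polylogarithmic in $K$. For $\zeta\le W$, neither can be improved by more than logarithmic factors. A similar bound holds for general classes of dynamics.

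We then drop additivity. If the disturbance acts through any unknown bijection, regret $\mathrm{Poly}(S,A,H,\log|\Pi|)\,K^{2/3}$ is attainable with $S$ states and $A$ actions. For general returns, the exponent $2/3$ is optimal. No smoothness, stability or reachability is assumed.

| Dynamics | Disturbances | Result | Regret |
|---|---|---|---|
| Additive, $\hat f$ given, $L$-Lipschitz values | Independent, fixed laws | Alharbi et al. (2023) | $\tilde{\mathcal O}(\sqrt{H^7K})+\mathcal O(L\zeta H^2K)$ |
| Unstructured | Adversarial | Wang et al. (2026) | $\tilde\Theta(\sqrt{(SA)^HK})$ |
| Additive, $\hat f$ given, $d$ unknown parameters | Adversarial | **Theorem 1** | $H\sqrt{K\log\lvert\Pi\rvert/2}+\tilde{\mathcal O}(Hd(W+\zeta)^2)$ |
| Additive, $f$ entirely unknown | Adversarial | **Theorem 2** | $H\sqrt{K\log\lvert\Pi\rvert/2}+\tilde{\mathcal O}(HS^2A^2W^2)$ |
| Invertible, entirely unknown | Adversarial | **Theorem 3** | $\mathrm{Poly}(S,A,H,\log\lvert\Pi\rvert)\,K^{2/3}$ |

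*Table 1: Regret over $K$ episodes. The class of all deterministic Markov policies has $\log|\Pi|=SH\log A$.*

## 1 Introduction

**Motivations.** Alharbi, Roozbehani and Dahleh (2023) asked how knowledge about the dynamics can speed up reinforcement learning (RL). Their answer rests on a subtraction. A learner who knows $f$ recovers the disturbance from each transition and can reuse it at every other state and action. When $f$ is unknown, they either pay linear regret or postulate an estimator that converges uniformly.

The disturbances that motivate their model, such as demand or load, are usually correlated in time and drift between episodes. Then no such estimator need exist. This leaves a basic question:

> *Is the way in which disturbances enter a system enough, by itself, to make learning sample efficient?*

**Systems of Interest.** We keep the finite integer model
$$s_{h+1}=f(s_h,a_h)+w_h,\qquad w_h\in\{0,\dots,W\}.\tag{1}$$
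We ask only that the disturbances of an episode do not react to what the learner does in that episode.

Regression fails in this model, because $s_h$ carries information about past disturbances and hence about $w_h$. For example, if the first action has no effect, then $s_2$ determines $w_1$. Any sufficiently small function of $s_2$ can then be moved from $f(s_2,\cdot)$ into $w_2$ without changing any observation. So in general neither $f$ nor the disturbances can be recovered. Ignoring the structure does not help, since adversarial transitions force regret $\Omega(\min\{K,\sqrt{2^HK}\})$ (Tian et al. 2021).

**Contributions.**

- For systems (1), we match the regret bound of exponential weights run with full knowledge of $f$, up to an additive term that is polylogarithmic in $K$ (Theorems 1 and 2).
- Invertibility alone removes the exponential dependence on the horizon. The disturbance may act through a different unknown bijection at every state and action (Theorem 3).
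- The additive term $HdW^2$ is necessary up to logarithms. So is the exponent $2/3$ for invertible systems with general returns (Theorems 4 and 5).

## 2 Related Literature

**RL with Adversarial Transitions.** Following Tian et al. (2021), Wang et al. (2026) obtained the minimax rate in Table 1. Polynomial bounds are known when the amount of adversarial influence is limited. Jin et al. (2023) pay for the total deviation from a fixed kernel, which in (1) can be linear in $K$. Schlisselberg, Lancewicki and Mansour (2026) pay exponentially in the number of adversarial steps, which in (1) is $H$.

**RL and Control with Exogenous Disturbances.** Sinclair et al. (2023) and Polatov and Sabag (2026) treat general disturbance sequences, with known dynamics and observed disturbances. Wan et al. (2024) allow unobserved disturbances, but these are i.i.d. and the dynamics are known. Kakade et al. (2020) learn nonlinear dynamics under Gaussian noise. Nonstochastic control handles unknown dynamics and adversarial disturbances for linear systems (Hazan, Kakade and Singh 2020; Simchowitz 2020). We know of no earlier polynomial regret bound for general unknown finite systems under such disturbances.

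**Counterfactual Simulation.** The closest work in spirit is CausalSim (Alomar et al. 2023) and its theory for bijective mechanisms (Nasr-Esfahany, Alizadeh and Shah 2023). They use the fact that the true disturbances are independent of a randomly assigned policy, an idea that goes back to Robins and Tsiatis (1991). They prove identifiability under rank, monotonicity or variability conditions. We prove regret bounds without identifiability.

**Techniques.** We borrow several standard tools:

- cancelling an adversarial offset by randomization (Krishnamurthy, Wu and Syrgkanis 2018);
- predictors that may abstain (Li, Littman and Walsh 2008);
- discarding data to preserve independence (Auer 2002);
- the eluder counting argument (Russo and Van Roy 2013);
- for Theorem 3, policy telescoping (Kakade and Langford 2002), coverability (Xie et al. 2023), implicit exploration (Kocák et al. 2014) and double robustness (Robins, Rotnitzky and Zhao 1994).

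## 3 Preliminaries

Let $\mathcal S=[S]$ and $\mathcal A=[A]$, and write $x=(s,a)$. In (1), $W\ge1$ and $f$ takes values in $[S-W]$. A *scenario* is a tuple $\omega=(s_1,w_1,\dots,w_H)$. A *policy* is a deterministic map from partial trajectories to actions. Policy $\pi$ and scenario $\omega$ determine a trajectory $\tau(\pi,\omega)=(s_1,a_1,\dots,s_{H+1})$.

The *return* is a known function $R(\tau)\in[0,H]$. The main example is *per-step rewards*, $R(\tau)=\sum_h r_h(s_h,a_h)$ with $r_h\in[0,1]$.

In episode $k$ the adversary picks $\omega^k$. The learner acts and sees only its own trajectory $\tau^k$. An *oblivious* adversary fixes all scenarios in advance. An *adaptive* adversary may base $\omega^k$ on everything that happened before episode $k$. Put $R_k(\pi)=R(\tau(\pi,\omega^k))$. For a finite policy class $\Pi$,
$$\mathrm{Regret}(K)=\max_{\pi\in\Pi}\ \mathbb E\sum_{k=1}^K\big[R_k(\pi)-R(\tau^k)\big].$$
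We assume $K,|\Pi|\ge2$. Logarithms are natural, and $\tilde{\mathcal O}$ hides logarithmic factors.

The *gap* of a function $g$ on a pair $(x,x')$ is $D_g(x,x')=g(x')-g(x)$. The *gap dimension* $d(\mathcal F)$ of a class $\mathcal F$ is the largest $n$ for which there are $g_0,\dots,g_n\in\mathcal F$ and pairs $(x_i,x_i')_{i\le n}$ such that, for every $i\in[n]$,
$$D_{g_i}(x_i,x_i')\ne D_{g_0}(x_i,x_i'),\qquad D_{g_i}(x_j,x_j')=D_{g_0}(x_j,x_j')\quad(j<i).$$
This is the eluder dimension of the gaps at scale zero. The functions $g_i-g_0$ are linearly independent, so $d(\mathcal F)$ is at most the affine dimension of $\mathcal F$. In particular, $d(\mathcal F)\le SA$.

An *invertible system* evolves as
$$s_{h+1}=f(s_h,a_h,w_h),\tag{2}$$
where $w\mapsto f(s,a,w)$ is a bijection from the disturbance alphabet onto $\mathcal S$ for every $(s,a)$. Injective maps are covered by adding unused symbols to the alphabet. Thus (2) includes (1), as well as additive disturbances in any finite group.

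## 4 Main Results

### Algorithm

Consider two policies facing the same scenario. Their trajectories satisfy
$$s'_{h+1}=s_{h+1}+D_f(x_h,x'_h).\tag{3}$$
The disturbance has cancelled, so gaps suffice to reconstruct one trajectory from the other.

A *gap predictor* answers a query $(x,x')$ with an integer, or abstains. It must abstain on $(x,x')$ exactly when it abstains on $(x',x)$. It is *sound* if every answer it would give equals $D_f(x,x')$.

To *replay* a policy on an observed trajectory, start at $s'_1=s_1$, let the policy choose the actions, and advance by (3) using predicted gaps. States are clipped to $\mathcal S$. The replay *fails at step $h$* if the predictor abstains on $(x_h,x'_h)$.

> **Algorithm 1 (Paired Replay).** Let $p_1$ be uniform on $\Pi$ and $\eta=\sqrt{8\log|\Pi|/(H^2K)}$. For $k=1,\dots,K$:
>
> 1. Draw $\pi^k$ and $\bar\pi^k$ independently from $p_k$. Run $\pi^k$ and observe $\tau^k$.
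> 2. Replay $\bar\pi^k$ on $\tau^k$.
> 3. If this replay fails at step $h$, call the episode *failed*. Give the predictor the sample $(x_h,x'_h,s_{h+1})$ and set $\hat R_k\equiv H$.
> 4. Otherwise replay every $\pi\in\Pi$ on $\tau^k$. Let $\hat R_k(\pi)$ be the replayed return, or $H$ if that replay fails.
> 5. Set $p_{k+1}(\pi)\propto p_k(\pi)e^{\eta\hat R_k(\pi)}$.

We use two predictors.

**The linear predictor.** Suppose that
$$f=\hat f+\langle\theta,\phi\rangle,\qquad\|f-\hat f\|_\infty\le\zeta/2,\qquad\|\phi(x)\|_2\le1,\qquad\|\theta\|_2\le B,\tag{4}$$
where $\hat f$ is integer valued and only $\theta\in\mathbb R^d$ is unknown. For the $j$th sample $(x,x',s)$, put $v_j=\phi(x')-\phi(x)$ and $y_j=W-2(s-\hat f(x))$. Define
$$\Lambda=B^{-2}I+\sum_jv_jv_j^\top,\qquad\hat\theta=\Lambda^{-1}\sum_jv_jy_j,\qquad\beta=32(W+\zeta)^2\log(2S^2A^2K^2).$$
On a query $(x,x')$, let $v=\phi(x')-\phi(x)$. Abstain if $v^\top\Lambda^{-1}v>1/\beta$. Otherwise answer $D_{\hat f}(x,x')$ plus the integer nearest to $\langle\hat\theta,v\rangle$.

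**The elimination predictor.** Suppose that $f$ lies in a known finite class $\mathcal F$ of integer-valued functions. Keep a score $E(g,g')$ for all $g,g'\in\mathcal F$, initially $1$. On a sample $(x,x',s)$, set $E(g,g')=\infty$ if $s-g(x)\notin[0,W]$. Otherwise multiply $E(g,g')$ by
$$1+\operatorname{sgn}\big(D_g(x,x')-D_{g'}(x,x')\big)\,\frac{s-g(x)-W/2}{2W^2},\tag{5}$$
where $\operatorname{sgn}(0)=0$. Eliminate $g$ permanently once $\max_{g'}E(g,g')\ge K|\mathcal F|$. Answer a query if there are survivors and they all have the same gap on it. Otherwise abstain.

### Sample Complexity

**Theorem 1.** *Under (1) and (4), against an oblivious adversary, Algorithm 1 with the linear predictor satisfies*
$$\mathrm{Regret}(K)\le H\sqrt{K\log|\Pi|/2}+4H\beta d\log(1+4KB^2)+2H.$$

The first term is the usual bound for exponential weights with $f$ known, and its order is optimal even in that case. To see this, take $\log_2|\Pi|$ initial states and pay $H-1$ for guessing a fair bit $w_1$ (cf. Cesa-Bianchi and Lugosi 2006). For a given $\Pi$, the bound depends on $S$ and $A$ only logarithmically.

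One-hot features, with $d=SA$, cover every model with $\|\hat f-f\|_\infty\le\zeta/2$. The linear term of Alharbi et al. is then replaced by $\tilde{\mathcal O}(HSA(W+\zeta)^2)$.

The next result needs neither linearity nor an approximate model.

**Theorem 2.** *Under (1) with $f\in\mathcal F$, against an adaptive adversary, Algorithm 1 with the elimination predictor satisfies*
$$\mathrm{Regret}(K)\le H\sqrt{K\log|\Pi|/2}+2H\,d(\mathcal F)\,\big\lceil16W^2\log(K|\mathcal F|)\big\rceil+4H.$$

The class of all functions has $d(\mathcal F)\le SA$ and $\log|\mathcal F|\le SA\log S$, which gives the entry in Table 1.

Both theorems use the fact that a bounded integer disturbance cannot conceal a shift. This is false even for addition modulo $S$, where a uniform disturbance conceals every shift. Polynomial regret is still possible, by a different method.

**Theorem 3.** *Let $f$ belong to a known class $\mathcal F$ of invertible systems, and put $\iota=\log(|\mathcal F|^2|\Pi|)$. Against an adaptive adversary, Algorithm 2 in Appendix C satisfies*
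$$\mathrm{Regret}(K)\le10\,H^{5/3}(SA\iota)^{1/3}K^{2/3}.$$

The class of all invertible systems has $\log|\mathcal F|\le S^2A\log S$. So no prior knowledge beyond invertibility is required.

We finish with the lower bounds.

**Theorem 4.** *There are absolute constants $c_0>0$ and $W_0$ with the following property. Let $W\ge W_0$, $m=\lceil2\log_2W\rceil$ and $d,H\ge2m$. There is a family of systems satisfying (1) and (4), with per-step rewards and*
$$\zeta=W,\qquad B\le dW,\qquad\log|\Pi|\le d,\qquad\log(SA)=\mathcal O(\log d+m\log m),$$
*such that every learner has, for some $\theta$ and some oblivious adversary,*
$$\mathrm{Regret}(K)\ge c_0H\min\{K,\ dW^2/m^6\}.$$

At $K\approx dW^2/m^6$, the first term of Theorem 1 is at most $HdW$. Theorem 4 therefore shows that the second term is needed.

**Theorem 5.** *For every $m\ge3$ there are a class $\mathcal F$ of invertible systems, a policy class $\Pi$ and a return function, with $H=2m^2$, $A=2$, $S\le8m^4$ and $|\mathcal F|,|\Pi|\le4^m$, such that the following holds. For every $K\le2^m$, every learner has*
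$$\mathrm{Regret}(K)\ge\frac{HK^{2/3}}{21\,m^{1/3}}$$
*for some $f\in\mathcal F$ and some oblivious adversary.*

Taking $K=2^m$ rules out every bound $\mathrm{Poly}(S,A,H,\iota)K^{\alpha}$ with $\alpha<2/3$ in the setting of Theorem 3. The systems in Theorem 5 are additive over a finite abelian group. So for general returns, wrap-around alone changes the optimal exponent from $1/2$ to $2/3$.

## 5 Proofs Sketch

Complete proofs are in the appendix.

### The First Failure Is a Randomized Experiment

The two policies in Algorithm 1 are exchangeable, so a fair coin decides which one is run. Until the first abstention, the learner knows both trajectories exactly, whichever way the coin fell. The step of failure and the two state–action pairs at that step therefore do not depend on the coin.

The learner thus sees one of two known pairs, chosen at random, under a disturbance that is the same for both. This is an unconfounded measurement of exactly the gap that it could not predict. Gaps are integers, so enough measurements make the answer exact, and errors do not compound over the horizon.

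### A Doubly Robust Return Estimator

For invertible systems, every candidate model makes a claim about the return of every policy. The error of a claim telescopes into $H$ one-step deviations, each followed by a fixed default action.

The continuation after such a deviation depends on the past only through the current state–action pair. One experiment therefore serves all policies that would occupy that pair under the current scenario. The resulting importance weights have mean at most $SA$, in place of $A^H$.

Deciding which policies would occupy the pair requires a second model, the *auditor*. The estimator is unbiased if the claimant is correct, and nearly unbiased if the auditor is correct. We run exponential weights over claimants against exponential weights over auditors. Each side can compare itself with the true system, so neither has to identify it.

### Lower Bounds

The recursion $c_j=tc_{j-1}+u_j$ divides the generating polynomial of the disturbances by $1-tz$. We draw that polynomial from a multiplicative group that contains $1-tz$ for $t<m$ but not for $t=m$. With $t=\langle\theta,a\rangle$, the trajectory reveals nothing about $\theta$ unless $a=\theta$.

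## 6 Discussion

**Independent Disturbances.** The proof of Theorem 2 allows the members of $\Pi$ to change between episodes as functions of past trajectories. The tables of the UCB-f algorithm of Alharbi et al. depend on the data only through residuals. So one may take as $\Pi$ one copy of UCB-f for each $g\in\mathcal F$. In their stochastic setting, this gives their known-$f$ regret plus the bound of Theorem 2 with $|\Pi|=|\mathcal F|$. Neither an online estimator nor a Lipschitz constant is assumed.

**Vector States.** Theorem 2 holds unchanged for states in $\mathbb Z^n$ and disturbances in $\{0,\dots,W\}^n$. In (5), use the first coordinate in which the two gaps differ.

**Computation.** A replay with the linear predictor takes $\mathcal O(Hd^2)$ arithmetic operations, but Algorithm 1 enumerates $\Pi$. Our other methods also enumerate $\mathcal F$. We make no efficiency claim for exponentially large classes. Competing with all Markov policies under adversarial transitions is computationally hard even with full information (Abbasi-Yadkori et al. 2013).

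**What Is Not Settled.** Theorem 5 uses a return that is not a sum of per-step rewards. For invertible systems with per-step rewards, we leave the optimal exponent between $1/2$ and $2/3$. For $\zeta\gg W$, or for adaptive adversaries, the additive term for linear families lies between $HdW^2$ and $Hd^2W^2$, up to logarithms. Continuous state spaces are not covered.

## 7 Conclusion

The advantage of the finite additive model does not depend on knowing $f$ or on stochastic disturbances. Additivity over the integers gives the full-information regret, up to an additive cost that is polylogarithmic in the number of episodes. Invertibility alone is enough to avoid the exponential cost of adversarial transitions.

## References

- Abbasi-Yadkori, Bartlett, Kanade, Seldin and Szepesvári. 2013. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*.
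- Alharbi, Roozbehani and Dahleh. 2023. Sample efficient reinforcement learning with partial dynamics knowledge. arXiv:2312.12558.
- Alomar, Hamadanian, Nasr-Esfahany, Agarwal, Alizadeh and Shah. 2023. CausalSim: A causal framework for unbiased trace-driven simulation. *NSDI*.
- Auer. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- Cesa-Bianchi and Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- Hazan, Kakade and Singh. 2020. The nonstochastic control problem. *ALT*.
- Jin, Liu, Rouyer, Chang, Wei and Luo. 2023. No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*.
- Kakade, Krishnamurthy, Lowrey, Ohnishi and Sun. 2020. Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Kakade and Langford. 2002. Approximately optimal approximate reinforcement learning. *ICML*.
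- Kocák, Neu, Valko and Munos. 2014. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
- Krishnamurthy, Wu and Syrgkanis. 2018. Semiparametric contextual bandits. *ICML*.
- Li, Littman and Walsh. 2008. Knows what it knows: A framework for self-aware learning. *ICML*.
- Nasr-Esfahany, Alizadeh and Shah. 2023. Counterfactual identifiability of bijective causal models. *ICML*.
- Polatov and Sabag. 2026. Regret-optimal control for finite-state systems. arXiv:2604.23760.
- Robins, Rotnitzky and Zhao. 1994. Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
- Robins and Tsiatis. 1991. Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics: Theory and Methods* 20.
- Russo and Van Roy. 2013. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
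- Schlisselberg, Lancewicki and Mansour. 2026. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474.
- Simchowitz. 2020. Making non-stochastic control (almost) as easy as stochastic. *NeurIPS*.
- Sinclair et al. 2023. Hindsight learning for MDPs with exogenous inputs. *ICML*.
- Tian, Wang, Yu and Sra. 2021. Online learning in unknown Markov games. *ICML*.
- Wan, Sinclair, Shah and Wainwright. 2024. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
- Wang, Ji, Shi and Zou. 2026. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536.
- Xie, Foster, Bai, Jiang and Kakade. 2023. The role of coverage in online reinforcement learning. *ICLR*.

---

## A Properties of Exponential Weights

**Lemma 1.** *Let $p_k(i)\propto\exp(\eta\sum_{j<k}X_j(i))$ on a set of size $N$, for arbitrary real vectors $X_k$. For every $i$, the difference $\sum_kX_k(i)-\sum_k\langle p_k,X_k\rangle$ is at most*

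1. *$\eta^{-1}\log N+\frac\eta8\sum_kL_k^2$, if the entries of $X_k$ lie in an interval of length $L_k$;*
2. *$\eta^{-1}\log N+\eta\sum_k\langle p_k,X_k^2\rangle$, if $\eta X_k\le1$ entrywise.*

*Proof.* Telescoping the normalizing constants gives
$$\eta\sum_kX_k(i)\le\log N+\sum_k\log\langle p_k,e^{\eta X_k}\rangle.$$
For part 1, apply Hoeffding's lemma. For part 2, use $e^t\le1+t+t^2$ for $t\le1$, and $\log(1+t)\le t$. ∎

## B Sample Complexity Proofs for Additive Systems

### Notations

We generate step 1 of Algorithm 1 as follows. Draw $\pi^+$ and $\pi^-$ independently from $p_k$, and draw a fair sign $\sigma$. Then set $\pi^k=\pi^\sigma$ and $\bar\pi^k=\pi^{-\sigma}$. Write $x_h(\pi)$ for the $h$th state–action pair of $\tau(\pi,\omega^k)$.

### Symmetry and Regret

**Lemma 2.** *Suppose that the predictor is sound at the start of episode $k$. Then every replay that does not fail produces $\tau(\pi,\omega^k)$. Whether the episode fails, and at which step $h$, does not depend on $\sigma$. The sample from a failed episode is*
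$$\big(x^\sigma,\ x^{-\sigma},\ f(x^\sigma)+w\big),$$
*where $x^\pm=x_h(\pi^\pm)$ and $w=w_h^k$ do not depend on $\sigma$.*

*Proof.* By (3) and induction on $h$, the replay of $\pi$ agrees with $\tau(\pi,\omega^k)$ up to the first step at which the predictor abstains on $(x_h(\pi^k),x_h(\pi))$. So the episode fails at the first $h$, if any, with an abstention on $(x_h(\pi^\sigma),x_h(\pi^{-\sigma}))$. Abstention is symmetric, so this $h$ is the same for both signs. ∎

**Lemma 3.** *Suppose that with probability at least $1-\delta$ the predictor is sound in all episodes and at most $n_0$ episodes fail. Then*
$$\mathrm{Regret}(K)\le H\sqrt{K\log|\Pi|/2}+2H(n_0+K\delta).$$

*Proof.* Let $U_k$ indicate that the predictor is unsound at the start of episode $k$, and let $I_k$ indicate that the episode fails. Let $J_k$ be the $p_k$-mass of the policies whose replay on $\tau^k$, with that predictor, would fail. By Lemma 2,
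$$R_k(\pi)\le\hat R_k(\pi)+HU_k,\qquad\langle p_k,\hat R_k\rangle\le\langle p_k,R_k\rangle+HU_k+H(1-U_k)(I_k+J_k).$$
Given the past and $\tau^k$, the mean of $I_k$ is $J_k$. Given the past and $\omega^k$, the mean of $R(\tau^k)$ is $\langle p_k,R_k\rangle$. Lemma 1(1), applied to $\hat R_k$, now gives
$$\mathrm{Regret}(K)\le H\sqrt{K\log|\Pi|/2}+2H\,\mathbb E\sum_k\max\{U_k,I_k\}.$$
The last sum is at most $n_0$ with probability at least $1-\delta$, and is always at most $K$. ∎

### Proof of Theorem 1

*Number of failures.* Each failure multiplies $\det\Lambda$ by $1+v^\top\Lambda^{-1}v>1+1/\beta$. Also $I\preceq B^2\Lambda\preceq(1+4KB^2)I$. Since $\beta\ge1$, at most $n_0=2\beta d\log(1+4KB^2)$ episodes fail.

*An ideal run.* Consider a run in which the predictor abstains by the same rule, but otherwise returns the true gap. It still computes $\hat\theta$. Lemma 2 applies to every episode of this run. For the $j$th sample, with sign $\sigma_j$, put
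$$u_j=\phi(x^-)-\phi(x^+),\qquad c_j=W-2w-\langle\theta,\phi(x^+)+\phi(x^-)\rangle.$$
Neither quantity depends on $\sigma_j$, and $|c_j|\le W+\zeta$. We have $v_j=\sigma_ju_j$ and $2\phi(x^{\sigma_j})=\phi(x^+)+\phi(x^-)-v_j$. Hence $y_j=\langle\theta,v_j\rangle+c_j$, and
$$\hat\theta-\theta=\Lambda^{-1}\Big(\sum_j\sigma_jc_ju_j-B^{-2}\theta\Big).\tag{6}$$

*Independence.* Draw the pairs $\pi^\pm$ using independent uniform random numbers. Give episode $k$ two independent fair signs, $\sigma'_k$ and $\sigma''_k$. By Lemma 2, failure is decided before a sign is needed. Use $\sigma''_k$ if the episode fails, and $\sigma'_k$ otherwise. The signs used remain independent, fair, and independent of the uniform numbers.

Let $\mathcal G$ be the $\sigma$-field generated by all the uniform numbers and all the $\sigma'_k$. A failed episode leaves $p_k$ unchanged and adds $u_ju_j^\top$ to $\Lambda$, whatever its sign. The scenarios are fixed in advance. By induction on $k$, all the $p_k$ and $\Lambda_k$, the set of failed episodes, and all the $u_j$ and $c_j$ are therefore $\mathcal G$-measurable. Given $\mathcal G$, the signs in (6) are independent and fair.

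*Concentration.* Condition on $\mathcal G$. Fix an episode and a query with $v^\top\Lambda^{-1}v\le1/\beta$. Since $\Lambda^{-1}\preceq B^2I$, the Cauchy–Schwarz inequality gives
$$|B^{-2}v^\top\Lambda^{-1}\theta|\le\beta^{-1/2}<1/4.$$
Moreover,
$$\sum_jc_j^2(v^\top\Lambda^{-1}u_j)^2\le(W+\zeta)^2\,v^\top\Lambda^{-1}v\le(W+\zeta)^2/\beta.$$
By Hoeffding's inequality,
$$\mathbb P\Big(\Big|\sum_j\sigma_jc_j\,v^\top\Lambda^{-1}u_j\Big|\ge\tfrac14\ \Big|\ \mathcal G\Big)\le2\exp\Big(-\frac{\beta}{32(W+\zeta)^2}\Big)=\frac1{(SAK)^2}.$$
Take a union bound over the $K$ episodes and $(SA)^2$ queries. With probability at least $1-1/K$, every query without abstention has $|\langle\hat\theta-\theta,v\rangle|<1/2$.

The number $\langle\theta,v\rangle$ is an integer, so on this event rounding is exact. The real run, driven by the same numbers and signs, then coincides with the ideal run and is always sound. Lemma 3 with $\delta=1/K$ completes the proof. ∎

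### Proof of Theorem 2

While $f$ survives, the predictor is sound and Lemma 2 applies. We stop all processes below when $f$ is eliminated. Expectations are over $\sigma$, given the past, the scenario and $\pi^\pm$. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$.

*The true function survives.* For $g=f$, the residual $s-g(x)$ equals $w$ for both signs, while the sign factor in (5) is odd in $\sigma$. So each $E(f,g')$ is a nonnegative martingale. By Ville's inequality and a union bound, $f$ is eliminated with probability at most $1/K$.

*Survivors are rarely wrong.* Fix $g$ and put $\Delta=f-g$. Say that a failed episode *exposes* $g$ if $\Delta(x^+)\ne\Delta(x^-)$. Let $X\in[3/4,\infty]$ be the factor by which the episode multiplies $E(g,f)$.

If the episode does not expose $g$, then $X\in\{1,\infty\}$. If it does, we may assume by symmetry that $\Delta(x^+)\ge\Delta(x^-)+1$. The sign factor in (5) is then $\sigma$. There are two cases.

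- If one of $w+\Delta(x^\pm)$ lies outside $[0,W]$, then $\mathbb E[1/X]\le\frac12\cdot\frac43=\frac23$.
- Otherwise $X=1+Y$ with $Y=\sigma\,(w+\Delta(x^\sigma)-W/2)/(2W^2)$. Here $\mathbb EY\ge1/(4W^2)$ and $|Y|\le1/(4W)$. The inequality $1/(1+Y)\le1-Y+2Y^2$ gives $\mathbb E[1/X]\le1-1/(8W^2)$.

In both cases $\mathbb E[1/X]\le e^{-1/(8W^2)}$. Let $n(g)$ count the episodes so far that exposed $g$. Then $e^{n(g)/(8W^2)}/E(g,f)$ is a nonnegative supermartingale. With probability at least $1-1/K$, it stays below $K|\mathcal F|$ for every $g$. A survivor has $E(g,f)<K|\mathcal F|$, and hence
$$n(g)<b:=\lceil16W^2\log(K|\mathcal F|)\rceil.$$

*Counting failures.* Work on the intersection of the two good events. Place the pairs $(x^+,x^-)$ of the failed episodes, in order, into $b$ lists.

At each failure, some survivor $g$ disagrees with $f$ about the gap of the current pair. It disagreed with $f$ on fewer than $b$ earlier pairs. So some list contains only pairs on which $D_g=D_f$. Append the current pair to that list.

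Each list satisfies the definition of the gap dimension with $g_0=f$. Thus at most $b\,d(\mathcal F)$ episodes fail. Apply Lemma 3 with $\delta=2/K$. ∎

## C Sample Complexity Proof for Invertible Systems

### Notations

For $g\in\mathcal F$, let $\tau_g(\pi,\omega)$ be the trajectory under system $g$. By invertibility, every sequence $\tau$ of states and actions is explained under $g$ by a unique scenario $\omega_g(\tau)$. Its $h$th disturbance depends only on $(s_h,a_h,s_{h+1})$.

A *claimant* is a pair $e=(g,\pi)\in\mathcal F\times\Pi$. Its claim on $\tau$ is
$$\psi_e(\tau)=R\big(\tau_g(\pi,\omega_g(\tau))\big)/H\in[0,1].$$
We write $R_k(e)=R_k(\pi)$. Fix a default action, and let $\pi^{[h]}$ follow $\pi$ for $h$ steps and use the default action afterwards. Set
$$\rho=\Big(\frac{28H^2SA\iota}{K}\Big)^{1/3},\qquad\gamma=\frac{\rho}{14HSA},\qquad M=\frac{2H}\rho,\qquad\eta=\frac\gamma M.$$
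Theorem 3 is trivial if $\rho>1$, so assume $\rho\le1$.

> **Algorithm 2 (Audited Replay).** Let $p_1$ be uniform on $\mathcal F\times\Pi$ and $q_1$ uniform on $\mathcal F$. For $k=1,\dots,K$:
>
> 1. Draw a claimant from $p_k$, with policy $\bar\pi$. With probability $1-\rho$, run $\bar\pi$, set $Z_k\equiv0$ and $\ell_k\equiv0$, and go to step 5.
> 2. Otherwise *explore*. Draw $h\in[H]$ and $\sigma\in\{\pm1\}$ uniformly. Run $\bar\pi^{[h]}$ if $\sigma=1$, and $\bar\pi^{[h-1]}$ if $\sigma=-1$. Observe $\tau$. Let $\bar x$ consist of $s_h$ and the action that $\bar\pi$ prescribes at step $h$.
> 3. For each auditor $g'\in\mathcal F$ and each $\pi\in\Pi$, compute $\tau'=\tau_{g'}(\pi,\omega_{g'}(\tau))$. Say that $\pi$ *matches* under $g'$ if the $h$th state–action pair of $\tau'$ is $\bar x$. In that case, form the splice
> $$\tau^{g',\pi}=(s'_1,a'_1,\dots,s'_{h-1},a'_{h-1},s_h,a_h,\dots,s_{H+1}).$$
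> Let $n(g')$ be the $p_k$-mass of the claimants whose policy matches under $g'$.
> 4. For $e=(g,\pi)$ and $g'\in\mathcal F$, set
> $$Z_k(e,g')=M\,\mathbf 1\{h=1,\sigma=-1\}\,\psi_e(\tau)+M\sigma\,\frac{\mathbf 1\{\pi\text{ matches under }g'\}}{n(g')+\gamma}\,\psi_e(\tau^{g',\pi}),$$
> $$\ell_k(g')=\langle p_k,Z_k(\cdot,g')\rangle+\frac{3M\gamma}{n(g')+\gamma}.$$
> 5. Set $p_{k+1}(e)\propto p_k(e)\exp(\eta\langle q_k,Z_k(e,\cdot)\rangle)$ and $q_{k+1}(g')\propto q_k(g')\exp(-\eta\ell_k(g'))$.

Write $\mathbb E_k$ for expectation given the past and $\omega^k$. Each value of $(h,\sigma)$ is explored with probability $1/M$.

### Double Robustness

**Lemma 4.**

1. *For every $\pi$ and every auditor $g'$, we have $\mathbb E_kZ_k((f,\pi),g')=R_k(\pi)/H$.*
2. *For the true auditor, $\mathbb E_k\ell_k(f)\le\langle p_k,R_k\rangle/H+7\gamma HSA$.*

*Proof.* (1) Let $e=(f,\pi)$. Since $\omega_f(\tau)=\omega^k$, the first term of $Z_k$ has mean $R_k(\pi)/H$.

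For the second term, fix $\bar\pi$ and $h$. The part of $\tau$ up to $s_h$ does not depend on $\sigma$. It determines $\bar x$ and the first $h$ state–action pairs of every $\tau'$. It therefore determines the matches and $n(g')$.

Now consider the scenario $\omega_f(\tau^{g',\pi})$. Its initial state and first $h-1$ disturbances are determined by the prefix of $\tau'$. Its remaining disturbances are the true $w_h^k,\dots,w_H^k$. So $\psi_e(\tau^{g',\pi})$ does not depend on $\sigma$ either, and the second term has mean zero.

(2) For $g'=f$ we have $\tau'=\tau(\pi,\omega^k)$. Let $n_h(x)$ be the $p_k$-mass of the claimants whose policy satisfies $x_h(\pi)=x$.

Fix $e=(g,\pi)$, and abbreviate $n_h=n_h(x_h(\pi))$ and $\psi_h=\psi_e(\tau(\pi^{[h]},\omega^k))$. Given $h$, the policy $\pi$ matches exactly when $x_h(\bar\pi)=x_h(\pi)$, which has probability $n_h$. In that case $n(f)=n_h$. The splice is then $\tau(\pi^{[h]},\omega^k)$ if $\sigma=1$, and $\tau(\pi^{[h-1]},\omega^k)$ if $\sigma=-1$. Hence
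$$\mathbb E_kZ_k(e,f)=\psi_0+\sum_{h=1}^H\frac{n_h}{n_h+\gamma}(\psi_h-\psi_{h-1})\le\psi_H+\sum_{h=1}^H\frac\gamma{n_h}.$$

If the actions of a trajectory $\tau$ follow $\pi$, then $\tau_g(\pi,\omega_g(\tau))=\tau$ for every $g$. So $\psi_H=R_k(\pi)/H$, even when $g\ne f$.

For each $h$, the $p_k$-mean of $1/n_h(x_h(\pi))$ equals the number of pairs $x$ with $n_h(x)>0$, which is at most $SA$. Therefore
$$\mathbb E_k\langle p_k,Z_k(\cdot,f)\rangle\le\langle p_k,R_k\rangle/H+\gamma HSA.$$
Finally, $n(f)=n_h(x_h(\bar\pi))$. The same count shows that the last term of $\ell_k(f)$ has mean at most $3M\gamma\rho SA=6\gamma HSA$. ∎

### Proof of Theorem 3

Consider an exploring episode. Whenever both terms of $Z_k$ are nonzero, they have opposite signs. It follows that $|Z_k|\le M/\gamma=1/\eta$ and $\ell_k\in[-M,4M]$. Since $n(g')+\gamma\le2$, it also follows that
$$\eta\langle p_k,Z_k(\cdot,g')^2\rangle\le\eta M^2\Big(1+\frac1{n(g')+\gamma}\Big)\le\frac{3M\gamma}{n(g')+\gamma}.$$

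Fix $\pi\in\Pi$ and let $e=(f,\pi)$. Lemma 1(2) for the claimants, together with Jensen's inequality over $q_k$, gives
$$\sum_k\langle q_k,Z_k(e,\cdot)\rangle\le\frac{\log(|\mathcal F||\Pi|)}\eta+\sum_k\langle q_k,\ell_k\rangle.$$
Let $K_{\rm ex}$ be the number of exploring episodes. Lemma 1(1) for the auditors gives
$$\sum_k\langle q_k,\ell_k\rangle\le\sum_k\ell_k(f)+\frac{\log|\mathcal F|}\eta+\frac{25}8\eta M^2K_{\rm ex}.$$
The last term has mean $\frac{25}4\gamma HK$.

Combine the two inequalities, take expectations, and apply Lemma 4. Since $\mathbb E_kR(\tau^k)\ge\langle p_k,R_k\rangle-\rho H$, we obtain
$$\frac{\mathrm{Regret}(K)}H\le\rho K+\frac{2H\iota}{\rho\gamma}+14\gamma HSAK=3\rho K.$$
The theorem follows because $3\cdot28^{1/3}<10$. ∎

## D Lower Bound Proofs

### A Group of Disturbances

Fix $m\ge3$ and a prime $P$ with $m<P\le2m$. Identify $c\in\mathbb F_P^m$ with the polynomial $1+c_1z+\dots+c_mz^m$. These polynomials form a group $U$ under multiplication modulo $z^{m+1}$. Let $G$ be the subgroup generated by $1-tz$ for $t=0,\dots,m-1$.

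**Lemma 5.**

1. *Every $(c_1,\dots,c_{m-1})$ has exactly one extension to an element of $G$.*
2. *Let $u\in G$, $c_0=1$, and $c_j=tc_{j-1}+u_j$ in $\mathbb F_P$ for $j\in[m]$. If $0\le t<m$, then $u\mapsto c$ is a bijection of $G$. If $t=m$, then $c\notin G$.*

*Proof.* Let $\lambda(c)\in\mathbb F_P^m$ list the coefficients of $z,\dots,z^m$ in $-zc'(z)/c(z)$. This map is a homomorphism. Its $j$th coordinate is $-jc_j$ plus a polynomial in $c_1,\dots,c_{j-1}$. Since $m<P$, it is a bijection, and its first $m-1$ coordinates are a bijective function of $(c_1,\dots,c_{m-1})$.

We have $\lambda(1-tz)=(t,t^2,\dots,t^m)$. By the Vandermonde determinant, the vectors with $t=1,\dots,m-1$ project to a basis of the first $m-1$ coordinates. This proves part 1.

For the same reason, the vectors with $t=1,\dots,m$ are independent, so $1-mz\notin G$. The recursion says that $c=u/(1-tz)$, which proves part 2. ∎

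Let $\Theta$ be the set of vectors in $\{0,1\}^{2m}$ with exactly $m$ ones, which we call *codes*. Then $2^m\le|\Theta|<4^m$. Two codes satisfy $\langle\theta,a\rangle\le m$, with equality exactly when $a=\theta$.

In both proofs we draw the scenarios at random in advance. Averaging then gives a fixed sequence with the same lower bound.

### Proof of Theorem 4

*The family.* There are $J=\lfloor d/(2m)\rfloor$ initial states. State $j$ has an unknown code $\theta^j$, drawn independently and uniformly from $\Theta$. The actions are the codes, and only the first action $a$ of an episode matters. Let $\Pi$ consist of all maps from $[J]$ to $\Theta$, so that $\log|\Pi|\le d$.

The system has an integer register with $y_0=1$, which evolves as
$$y_i=\langle\theta^j,a\rangle\,c_{i-1}+w_i,\qquad c_i=y_i\bmod P\in\{0,\dots,P-1\},\qquad i\in[m],$$
starting from $c_0=1$. A memory stores the step (capped at $m+1$), $j$, $a$ and the earlier residues. From step $m+1$ on, $f$ leaves the state unchanged, the disturbances are zero, and the reward is $\mathbf 1\{c\notin G\}$. Earlier rewards are zero.

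For large $W$ we have $mP\le W/2$, so the register lies in $\{0,\dots,2W\}$. Encode the state as $1+y+(2W+1)\mu$, where $\mu$ indexes the memory. Add $W$ unused states at the top.

This is a system (1). The known part $\hat f$ updates the memory and clears the register. The unknown part $\langle\theta^j,a\rangle c_{i-1}$ is linear in $(\theta^1,\dots,\theta^J)$ and at most $W/2$. Normalizing the features gives $B\le P\sqrt{md}\le dW$. The size of the memory gives the stated bound on $\log(SA)$.

*The disturbances.* Let $N=\lfloor W/P\rfloor$. In each episode, draw $u$ uniformly from $G$. Independently, draw $\xi_1,\dots,\xi_m$ i.i.d. with
$$\mathbb P(\xi=l)=\tfrac2N\sin^2(\pi l/N),\qquad l=0,\dots,N-1.$$
Set $w_i=u_i+P\xi_i\in\{0,\dots,W\}$. By Lemma 5, the return is $H-m\ge H/2$ if $a=\theta^j$, and zero otherwise.

*A wrong code reveals little.* The learner observes the residues $c_i$ and the quotients $\lfloor y_i/P\rfloor=\xi_i+\kappa_i$. The carry $\kappa_i\in\{0,\dots,m\}$ is determined by $c$ and $\langle\theta^j,a\rangle$. Let $Q$ be the law under which $c$ is uniform on $G$ and the quotients are independent copies of $\xi$.

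The Hellinger affinity of two laws $\nu,\nu'$ is $\sum\sqrt{\nu\nu'}$. For $\xi$ and $\xi+1$ it equals $\cos(\pi/N)$. So the square roots of their mass functions are within $\pi/N$ in $\ell_2$. By the triangle inequality, a shift by at most $m$ has affinity at least $1-\pi^2m^2/(2N^2)$.

If $a\ne\theta^j$, then $c$ is uniform on $G$ by Lemma 5. The observation therefore has affinity at least $1-\pi^2m^3/(2N^2)$ with $Q$.

*Conclusion.* Present each initial state for $n=\lfloor N^2/(160m^3)\rfloor$ consecutive episodes. Fix one such block and condition on its past, which is independent of $\theta^j$.

Modify the experiment so that a correct code produces an observation from $Q$. This does not change the probability that the correct code is played in the block. Compare it with the experiment in which all observations come from $Q$.

Uniform lower bounds on conditional affinities multiply, so the two transcripts have affinity at least $1-\pi^2nm^3/(2N^2)$. Total variation is at most $\sqrt{2(1-\text{affinity})}$, which here is at most $\pi\sqrt{nm^3}/N\le1/4$. In the second experiment, the correct code is played with probability at most $n/2^m\le1/4$.

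So with probability at least $1/2$, the learner earns nothing in the block. The policy $j\mapsto\theta^j$ earns the largest possible return, $H-m$, in every episode. The regret is therefore at least $\frac H4\min\{K,Jn\}$. Finally, $Jn=\Omega(dW^2/m^6)$. ∎

### Proof of Theorem 5

*The family.* The state lies in $\mathbb Z_H\times\mathbb F_P^2$. It consists of a clock and two registers $(v,y)$, which start at $(0,1)$. Disturbances are added in this group, so the system is invertible. The adversary disturbs only $y$. The actions are $0$ and $1$, and the unknown parameter is $\theta\in\Theta\cup\{0\}$.

An episode consists of $m$ rounds of $2m$ steps. At step $l$ of a round, with action $a$ and disturbance $w$,
$$(v,y)\leftarrow\begin{cases}(y,\ \theta_1ay+w),&l=1,\\(v,\ y+\theta_lav+w),&l\ge2.\end{cases}$$
For round $j$, let $a^j\in\{0,1\}^{2m}$ list the actions, let $u_j$ be the sum of the disturbances, and let $c_j$ be the final value of $y$. Then $c_j=\langle\theta,a^j\rangle c_{j-1}+u_j$, with $c_0=1$.

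Call an episode *regular* if $a^1=\dots=a^m\in\Theta$. The return is $\frac H2(1+\mathbf 1\{c\notin G\})$ in a regular episode, and zero otherwise. Let $\Pi$ consist of the policies that repeat a fixed code.

*The disturbances.* Let $\epsilon=\frac14(PK)^{-1/3}$. In each episode, draw $u$ uniformly from $G$ with probability $\epsilon$, and uniformly from $U$ otherwise. Then draw the disturbances uniformly subject to having round sums $u$.

By Lemma 5(1), the first $H-1$ disturbances are independent and uniform under both components of this mixture. Given earlier episodes, the law of the trajectory up to the last action therefore does not depend on $\theta$. Given that part of the trajectory, $c_m$ has the law
$$(1-\epsilon)\,\mathrm{Unif}(\mathbb F_P)+\epsilon\,\delta_b,\tag{7}$$
where $b$ depends on $\theta$ and on that part.

Consider a regular episode whose code differs from $\theta$. By Lemma 5(2), $b$ is the unique value that puts $c$ in $G$, exactly as when $\theta=0$. The conditional expected return is
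$$V=\tfrac H2\big(1+(1-\epsilon)(1-1/P)\big)\ge H/2.$$
If the code equals $\theta$, then $b$ is a different value, and the conditional expected return is $V+H\epsilon/2$.

Any two laws of the form (7) have relative entropy at most
$$\epsilon\log\Big(1+\frac{\epsilon P}{1-\epsilon}\Big)\le2P\epsilon^2.$$

*Conclusion.* Let $n$ be the expected number of irregular episodes when $\theta=0$, and put
$$n_0=\frac1{32P\epsilon^2}=\tfrac12K^{2/3}P^{-1/3}.$$
If $n\ge n_0$, the regret at $\theta=0$ is at least $Hn_0/2$, which suffices.

Suppose that $n<n_0$. Let $N_\theta$ count the regular episodes with code $\theta$, and choose $\theta\in\Theta$ with $\mathbb E_0N_\theta\le K2^{-m}$. The assumptions $K\le2^m$ and $m\ge3$ give $PK\le8^{m-1}$, which is equivalent to $K2^{-m}\le n_0$.

By the chain rule, the relative entropy of the transcript under $0$ with respect to the transcript under $\theta$ is at most
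$$2P\epsilon^2(n+\mathbb E_0N_\theta)\le\tfrac18.$$
Pinsker's inequality gives $\mathbb E_\theta N_\theta\le K2^{-m}+K/4\le K/2$. The regret at $\theta$ is therefore at least
$$\frac{H\epsilon K}4=\frac{HK^{2/3}}{16P^{1/3}}\ge\frac{HK^{2/3}}{21\,m^{1/3}}.\qquad∎$$
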